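# On the Deterministic Time Complexity of Multi-Goal Satisficing with Integer Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the discount factor is an integer, a comparator automaton decides how a discounted sum relates to a threshold. A game whose goal is a Boolean combination of $k$ such comparisons can therefore be solved on a product of comparators. With thresholds normalized to zero, this takes $O(m\mu^k)$ time for $m$ transitions and integer costs of magnitude at most $\mu$.

This work determines how far that bound can be improved by deterministic algorithms. For every fixed integer discount factor and every fixed non-constant combination, we identify an integer $e\le k$ and solve the game in $O(m\mu^e\log^2\mu)$ time. We then prove, with no complexity assumption, that every deterministic word-RAM algorithm needs $m\mu^{e-O(1/\log m)}/\mathrm{polylog}(m\mu)$ time once $m$ exceeds a polylogarithmic bound. The two bounds match up to polylogarithmic factors when $\mu$ is polynomial in $m$. The exponent is $k-1$ for a conjunction of $k$ inequalities and $k$ for a conjunction of $k$ equalities. With costs in binary, the problem is in P if $e=0$ and is EXPTIME-complete otherwise.

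## 1 Introduction

A controller often has to meet several quantitative requirements at once, such as collecting enough reward while staying within a budget. Bansal, Chatterjee, and Vardi [2] proposed treating a requirement of this kind by *satisficing*, in which a player must ensure a given relation between the discounted cost of the play and a threshold. For an integer discount factor, their comparator automata solve the problem in $O(m\mu n)$ time. Here $m$ is the number of transitions, $\mu$ bounds the costs, and $n$ is the length of the threshold's representation.

Comparators compose, so the same method handles any Boolean combination of $k$ requirements. Each comparator, however, multiplies the running time by $\mu$, which is exponential in the bit length of the costs. It is suggested in [2] that this dependence may be harmless in practice because costs can be scaled down. This work asks how many of the $k$ factors of $\mu$ an exact algorithm has to pay.

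We answer the question for every fixed integer discount factor and every fixed non-constant combination, with thresholds normalized to zero. Call one accumulated cost vector *at least as good as* another if every continuation that meets the goal from the second also meets it from the first. The *exponent* $e$ of the goal is the largest dimension of a subspace of pairwise incomparable vectors (§3.1). We prove two bounds.

- Satisficing is solvable in $O(m\mu^e\log^2\mu)$ time (§3.2).
- Every deterministic word-RAM algorithm takes at least $m\mu^{e-c/\log m}/\log^c(m\mu)$ steps on some game, whenever $m\ge\log^c(m\mu)$. The constant $c$ depends on the algorithm (§4).

The lower bound is unconditional. The following table gives some values of the exponent.

| Goal | Product of comparators | Optimal power of $\mu$ |
|---|---|---|
| One inequality | $\mu$ | $\mu^0$ |
| One equality or disequality | $\mu$ | $\mu^1$ |
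| Conjunction or disjunction of $k$ inequalities | $\mu^k$ | $\mu^{k-1}$ |
| Conjunction of $k$ equalities | $\mu^k$ | $\mu^k$ |
| Lexicographic bound on $k$ costs | $\mu^k$ | $\mu^0$ |

Thus the factor $\mu$ in [2] can be replaced by $\log^2\mu$ for one inequality. For one equality, or a conjunction of two inequalities, no deterministic algorithm replaces it by $\mu^{1-\varepsilon}$, even at the price of an arbitrary polynomial in $m$.

The closest lower bound we know is due to Hunter and Raskin [13], who showed that exact-value discounted-sum games are PSPACE-hard. For integer discount factors, comparators place these games in EXPTIME. Our results close this gap and also fix the degree of the pseudo-polynomial running time. Exact discounted sums are studied further in [4, 5], and multiple discounted objectives on graphs and MDPs in [7].

Unconditional polynomial lower bounds for games go back to Adachi, Iwata, and Kasai [1] and were developed by Berkholz [3]. Like ours, they combine diagonalization with the simulation of time by alternating space [6]. They concern multi-tape Turing machines and lose a constant factor in the exponent. To avoid that loss, we adapt the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky [11] and Heath [10]. The new step is to store the name of a circuit gate in the discounted sum itself, using exactly $e$ dimensions.

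Our algorithm uses bit scaling in the style of Gabow [9]. The order on cost vectors is an instance of the inclusion order on residuals. Colcombet, Fijalkow, and Horn [8] showed that the width of that order determines the *memory* needed for a safety objective. In our setting the width, which is $\Theta(\mu^e)$, determines the power of $\mu$ in the *running time*.

In summary, for integer discount factors and deterministic algorithms, the product of comparators can be improved by $k-e$ powers of $\mu$ and by no further fixed power.

## 2 Preliminaries

### 2.1 Quantitative games and goals

An integer discount factor $d\ge2$ and a dimension $k\ge1$ are fixed throughout. Logarithms are binary unless a base is shown.

**Quantitative games.** A *game* is a finite directed graph $(V,E)$ with an initial state $v_{\mathrm{init}}$ and a cost function $\gamma:E\to\mathbb Z^k$. Every state has a successor and belongs to one of two players, Eve and Adam, who chooses the transition taken from it. We write $m=|E|$, and $\mu\ge2$ bounds the absolute values of all cost entries. A play with costs $w_0w_1\dots$ has discounted sum
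$$DS=\sum_{t\ge0}d^{-t}w_t\in\mathbb R^k .$$

**Goals.** A *goal* is a set $\Phi\subseteq\mathbb R^k$ in which membership depends only on the signs $(-,0,+)$ of the entries. Equivalently, it is a Boolean combination of comparisons of entries with $0$. We assume $\emptyset\ne\Phi\ne\mathbb R^k$. The *satisficing problem for $\Phi$* asks whether Eve has a strategy that ensures $DS\in\Phi$. Hidden constants may depend on $d$, $k$ and $\Phi$.

**Other thresholds.** A rational threshold vector can be reduced to zero in two ways.

- If it is $\nu/b$ with $\nu\in\mathbb Z^k$ and $b$ a positive integer, multiply all costs by $db$ and prepend a transition of cost $-\nu$.
- If it is the discounted sum of a lasso with $n$ integer letters of magnitude $O(\mu)$, take the product with the lasso and subtract its letters from the costs. This multiplies $m$ by $n$, as in [2].

**Gaps.** The *gap* of the empty prefix is $0$, and a transition of cost $w$ changes gap $g$ to $dg+w$. After $t$ transitions, the gap is $d^{t-1}$ times the discounted sum so far. In particular, if an entry of the gap stays bounded along a play, that entry of $DS$ is $0$. Gaps serve as the states of comparators [2].

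### 2.2 Models of computation

**Word RAMs.** An *algorithm* is a deterministic word RAM with loads, stores, branches, and finitely many word operations. Each operation must be computable in time polynomial in the word length. The word length may be any fixed polynomial in $\lceil\log(m\mu)\rceil$. The game is given by adjacency lists, and the running time includes $m$ steps for reading it. Our upper bound needs only ordinary arithmetic on words of $O(\log(m\mu))$ bits.

**Tree machines.** A *tree machine* is a deterministic multi-tape Turing machine whose tapes are infinite trees (cf. [15]). Each cell has three incident edges, colored $1,2,3$. In one step the machine selects a tape, overwrites the scanned symbol, and moves that head along an edge.

A path with alternating colors serves as an ordinary tape. A memory of $w$-bit words can be kept on one tree, with an address selecting a path of length $w$ and the word stored below it. Hence a tree machine simulates each word-RAM step in $w^{O(1)}$ steps. Unless an input is mentioned, a machine starts on blank tapes. An input is supplied by adding states that first write it.

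## 3 Satisficing via Scaling

This section proves the upper bound. §3.1 splits the cost space into $e$ incomparable directions and $k-e$ lexicographically ordered ones. §3.2 enumerates the former and scales along the latter.

### 3.1 The exponent of a goal

Let $C=\{w\in\mathbb R^k:\Phi+w\subseteq\Phi\}$, and write $g\preceq g'$ if $g'-g\in C$. The set $C$ contains $0$ and is closed under addition. Like $\Phi$, it is also closed under multiplying individual entries by positive reals.

**Definition 1 (Exponent).** The *exponent* $e=e(\Phi)$ is the largest dimension of a linear subspace that meets $C$ only in $0$.

Complementing $\Phi$ replaces $C$ by $-C$, so it preserves the exponent.

**Lemma 1.** *Let $r=k-e$. There is a basis $y_1,\dots,y_e,u_1,\dots,u_r$ of $\mathbb R^k$, consisting of integer vectors, such that*

1. *no nonzero linear combination of the $y_i$ lies in $C$, and*
2. *$\sum_i\xi_iu_i\in C$ whenever $\xi\in\mathbb R^r$ is lexicographically nonnegative.*

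*Proof.* Let $C'$ be the intersection of $C$ with a coordinate subspace. Call a coordinate *null*, *one-signed* or *two-signed* according to whether it takes zero, one or two nonzero signs on $C'$. We first show:

$(*)$ $C'$ contains every vector that vanishes on the null coordinates and has the corresponding nonzero sign on each one-signed coordinate.

For each coordinate and each nonzero sign it takes, choose a witness in $C'$. Rescale the entries of the witnesses independently by positive factors, and add the results. A one-signed entry of the sum can be given any value of its sign, and a two-signed entry can be given any real value. This proves $(*)$.

Start with $C'=C$ and repeat the following while some coordinate is one-signed. Let the next vector $u_j$ have entry $\pm1$, with the corresponding sign, on every one-signed coordinate, and $0$ elsewhere. Then restrict $C'$ to the vectors that vanish on the support of $u_j$. When the process ends, $(*)$ shows that $C'$ is a coordinate subspace. Append its unit vectors to the list.

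The $u_j$ have disjoint nonempty supports. Let the $y_i$ be an integer basis of their orthogonal complement.

For Item 1, let $y\in C$ be orthogonal to all $u_j$. If $y$ lies in the set $C'$ that defined $u_j$, all terms of $\langle y,u_j\rangle$ are nonnegative. Hence $y$ vanishes on the support of $u_j$ and lies in the next $C'$. So $y$ lies in the final subspace and is orthogonal to it, which gives $y=0$.

For Item 2, let $\xi_j>0$ be the first nonzero coefficient. If $u_j$ is an appended unit vector, the combination lies in the final subspace. Otherwise, the later vectors are supported on two-signed coordinates of the set that defined $u_j$, and $(*)$ applies.

Finally, a subspace whose dimension exceeds the number of $y_i$ contains a nonzero combination of the $u_j$. By Item 2, that vector or its negative lies in $C$. Hence the number of $y_i$ is $e$. ∎

The lemma shows that the integer vectors of magnitude at most $\mu$ are covered by $O(\mu^e)$ chains and contain an antichain of size $\Omega(\mu^e)$.

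Its proof also computes $e$. For a conjunction with one comparison per entry, $C$ is a product with a ray for each inequality and $\{0\}$ for each equality or disequality. So $e=k-1$ if some comparison is an inequality, and $e=k$ otherwise. Disjunctions follow by complementation. For a lexicographic bound, $\preceq$ is total and $e=0$.

### 3.2 The scaling algorithm

The algorithm rounds the costs along $u_1,\dots,u_r$ and restores them one bit at a time. Because of discounting, one bit moves the boundary of the winning region by only a constant number of places in each chain.

**Theorem 1.** *For a fixed integer $d\ge2$ and a fixed goal $\Phi$ with exponent $e$, the satisficing problem for $\Phi$ is solvable in $O(m\mu^e\log^2\mu)$ time.*

*Proof.* Let $\Gamma$ be the lattice generated by the basis of Lemma 1, and fix a positive integer $\Delta$ with $\Delta\mathbb Z^k\subseteq\Gamma$. Multiply all costs by $\Delta$. This puts them in $\Gamma$ and does not change the winner. We write $(\eta,\xi)$ for $\sum\eta_iy_i+\sum\xi_iu_i$. The word *entry* continues to refer to the standard coordinates.

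*Rounded games.* Let $K$ be the least power of two with $K\ge\mu$. Let $b_1,\dots,b_N$ be the list
$$\tfrac K2u_1,\ \tfrac K4u_1,\ \dots,\ u_1,\quad\dots,\quad\tfrac K2u_r,\ \tfrac K4u_r,\ \dots,\ u_r,$$
so that $N=O(\log\mu)$. Put
$$\Gamma_0=\{(\eta,\xi):\eta\in\mathbb Z^e,\ \xi\in K\mathbb Z^r\},\qquad\Gamma_j=\Gamma_{j-1}\cup(\Gamma_{j-1}+b_j).$$
These are lattices, $2b_j\in\Gamma_{j-1}$, and $\Gamma_N=\Gamma$. For $g\in\Gamma_j$, let $g^-$ be whichever of $g$ and $g-b_j$ lies in $\Gamma_{j-1}$.

Set $\gamma_N=\gamma$, and obtain $\gamma_{j-1}$ by applying $g\mapsto g^-$ to every value of $\gamma_j$. All entries of all these costs are bounded by some $B=O(K)$.

Let $DS_j$ be the discounted sum under $\gamma_j$. Let $W_j$ be the set of pairs $(v,g)$ such that Eve can ensure $dg+DS_j\in\Phi$ from $v$. It is upward closed in $g$ under $\preceq$. We must decide whether $(v_{\mathrm{init}},0)\in W_N$.

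On every play, $DS_j-DS_{j-1}=\theta b_j$ for some $\theta$ with $0\le\theta\le d/(d-1)\le d$. Since $b_j\in C$, every $g\in\Gamma_j$ satisfies
$$(v,g^-)\in W_{j-1}\ \Longrightarrow\ (v,g)\in W_j\ \Longrightarrow\ (v,g+b_j)\in W_{j-1}.\tag{1}$$

*A finite product.* Call an entry of a gap *saturated* if its magnitude exceeds $B$. Such an entry stays saturated with the same sign. This is also the sign of the corresponding entry of $dg+DS_j$, since entries of $DS_j$ have magnitude at most $dB$.

To *clip* a gap, reduce the magnitude of each saturated entry by a multiple of $\Delta K$ so that it lies in $(B,B+\Delta K]$. Clipping preserves membership in $W_j$. It also preserves membership in $\Gamma_j$, because $\Delta K\mathbb Z^k\subseteq\Gamma_0$. Choose $H=O(K)$ such that the box
$$R=\{(\eta,\xi):\|\eta\|_\infty,\|\xi\|_\infty\le H\}$$
contains all clipped gaps.

The $j$-th *product game* has positions $V\times(\Gamma_j\cap R)$. A transition $(v,v')$ leads from $(v,g)$ to $(v',g')$, where $g'$ is $dg+\gamma_j(v,v')$ after clipping. The *pattern* of a position has the sign of each saturated entry and $0$ in the other entries. It changes at most $k$ times along a play, and Eve wins if its final value lies in $\Phi$.

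An entry that never saturates has a bounded gap. The final pattern is therefore the sign vector of $dg+DS_j$, and Eve's winning positions are exactly those in $W_j$.

This game is solvable in time linear in its size. Treat the patterns in order of decreasing support, solving one safety or reachability game for each. The winning condition is prefix-independent, so positions with a known winner may be replaced by sinks. The argument also shows that satisficing games are determined.

*Phases.* For fixed $v$ and $\eta$, list the points $(\eta,\xi)\in\Gamma_j\cap R$ in lexicographic order of $\xi$, and call this list a *chain*. There are $O(|V|\mu^e)$ chains. Each is a product of arithmetic progressions, so a point and its index can be computed from each other in constant time.

By Lemma 1, the winning points of a chain form a suffix. Phase $j$ computes where each suffix starts. Membership of any $(v,g)\in V\times\Gamma_j$ in $W_j$ can then be tested in constant time, by clipping and one lookup.

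Phase $0$ solves its whole product game, which has size $O(m\mu^e)$.

Consider phase $j\ge1$, where $b_j$ is a multiple of $u_i$, and a chain $g_1,\dots,g_L$. We claim that there is a constant $\omega$ with
$$g_t+2b_j\preceq g_s\qquad\text{whenever }t\le s-\omega.\tag{2}$$
Indeed, a point of the chain that lies lexicographically between $g_t$ and $g_t+2b_j$ agrees with $g_t$ on $\xi_1,\dots,\xi_{i-1}$. It has at most three possible values of $\xi_i$. Each later coordinate is a multiple of $K$ in $[-H,H]$. So there are only $O(1)$ such points, which gives (2).

Now apply binary search to the test "$(v,g_s^-)\in W_{j-1}$", regarding index $0$ as failing and index $L+1$ as passing. The test need not be monotone, but the search still finds a failing index $s$ such that $s+1$ passes.

- Every $g_t$ with $t>s$ is winning, by (1) and upward closure.
- Every $g_t$ with $t\le s-\omega$ is losing. By (2), $g_t+b_j\preceq g_s-b_j\preceq g_s^-$, so $(v,g_t+b_j)\notin W_{j-1}$, and (1) applies.

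At most $\omega$ points per chain remain undecided. Solve the product game on these positions, redirecting transitions into decided positions to a winning or a losing sink. This game has size $O(m\mu^e)$. Including the searches, a phase takes $O(m\mu^e\log\mu)$ time, and there are $O(\log\mu)$ phases. ∎

## 4 Lower Bounds via Simulation

This section shows that the exponent in Theorem 1 is optimal. §4.1 expresses a computation of length $T$ by inference rules over addresses of $\log T+O(1)$ bits, where each rule changes at most one digit. §4.2 stores such an address in a game, partly in the state and partly in the gap. §4.3 applies the construction to the algorithm under consideration.

Throughout the section, *digits* are in base $D=d^3$.

### 4.1 From machines to local rules

**Definition 2 (Local system).** A *local system* with address length $\ell$ has finitely many predicates, one of which is the *target*. Each predicate $P$ has a position $\mathrm{pos}(P)\in\{1,\dots,\ell\}$. A *rule* is a tuple $(P,b,b',S)$, where $b,b'$ are digits and $S$ is a set of predicates, its *premises*.

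An *address* is a string of $\ell$ digits, and an *atom* $P(a)$ pairs a predicate with an address. The *derivable* atoms form the least set with the following property. Suppose $(P,b,b',S)$ is a rule, $a$ has digit $b$ at $\mathrm{pos}(P)$, and $a'$ results from changing that digit to $b'$. If $P'(a')$ is derivable for every $P'\in S$, then so is $P(a)$.

The system *holds* if its target is derivable at address $0^\ell$.

We reach local systems through an intermediate model. A *loop program* has digit-valued variables $x_1,x_2,\dots$, all initially $0$. The first $\ell$ variables form the address. Its lines are executed cyclically, and each has one of three forms:

- $x_i:=\varphi(x_j,x_{j'})$, for any function $\varphi$ on digits;
- if $x_{j'}\ne0$ then $x_i:=\mathrm{recall}(s',x_j)$, where $i>\ell$ and $s'$ is a line;
- if $x_{j'}\neq0$ then stop with output $x_j$.

The run *visits the site* $(s,a)$ when it is about to execute line $s$ with address $a$. At address $a$, the expression $\mathrm{recall}(s',x_j)$ is the value that $x_j$ had at the earlier visit to $(s',a)$. A run is *clean* if it stops, visits no site twice, and recalls only from sites visited earlier.

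**Lemma 2.** *A loop program can be translated in polynomial time into a local system with the same address length such that, if the run is clean, the system holds exactly when the output is $1$.*

*Proof.* Introduce a predicate $[s,t,\beta]$ for each line $s$, variable $x_t$ and digit $\beta$. Call $[s,t,\beta](a)$ *true* if the run visits $(s,a)$ with $x_t=\beta$. Let $s^+$ be the line after $s$. The predicates of $s^+$ have position $i$ if $s$ assigns to the address variable $x_i$, and position $1$ otherwise.

For each $s$ and $t$, consider every choice of values for $x_t$ and for the operands of $s$. A recalled value counts as an operand only when the value chosen for the guard is nonzero. Let $S$ consist of the predicates asserting the chosen values. They belong to line $s$, except that a recalled value is asserted by a predicate $[s',j,\cdot]$.

Unless the choice stops the program, it determines the value $\beta$ of $x_t$ at $s^+$.

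- If $s$ writes digit $b$ into the address, add the rule $([s^+,t,\beta],b,b',S)$ for every $b'$.
- Otherwise, add $([s^+,t,\beta],b,b,S)$ for every $b$.

To start the run, add predicates $Z_0,\dots,Z_\ell$, where $Z_i$ has position $\max(i,1)$. Their rules are $(Z_0,b,b,\emptyset)$ for all $b$, and $(Z_i,0,0,\{Z_{i-1}\})$ for $i\ge1$. Thus $Z_\ell$ is derivable exactly at $0^\ell$. For the first line $s_0$, add $([s_0,t,0],b,b,\{Z_\ell\})$ for all $t$ and $b$.

Suppose the run is clean. Every derivable atom $[s,t,\beta](a)$ is true, by induction on derivations. This uses the fact that true premises at one site describe the same visit. Conversely, every true atom is derivable, by induction along the run, since recalls refer to earlier visits.

Finally, add predicates $F_0,\dots,F_\ell$, where $F_i$ has position $\max(i,1)$. Let $F_0$ follow, at an unchanged address, from premises saying that a stop line has a nonzero guard and output $1$. For $i\ge1$, add $(F_i,0,b',\{F_{i-1}\})$ for every $b'$. The target $F_\ell$ is derivable at $0^\ell$ exactly when $F_0$ is derivable at some address. ∎

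The next lemma follows the plan of [10, 11]: make each stored record be read at most once, and route the reads online. The records are those of Huet's zipper [12], and the routing is the classical packing argument for the butterfly network [14]. We give a full proof because we need one-digit address changes and an exact address length.

**Lemma 3.** *Given a tree machine $M$ and $\ell\ge3$, one can construct in time polynomial in $|M|$ and $\ell$ a loop program with address length $\ell$ and the following property. If $M$ halts within $D^{\ell-2}$ steps, the run is clean, and its output is $1$ exactly when $M$ accepts.*

*Proof.* Put $q=\ell-1$ and $T=D^{q-1}$. The address consists of a $q$-digit *main part* and one *spare* digit, which is $0$ unless stated otherwise. Iteration $t=0,1,\dots$ of the loop simulates step $t<T$ of $M$.

*Records and requests.* The *record* of a cell contains its symbol and one entry for each of its three neighbors. The entry is the last step so far at which the head left that neighbor, or nil if there is none. The program keeps the state of $M$ and the records of the scanned cells in its variables. All-zero values encode the initial situation.

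Suppose step $t$ moves a head from cell $\kappa$ to cell $\kappa'$. Let $\rho(t)$ be the record of $\kappa$ after the new symbol is written. The *request* $\alpha(t)$ is the entry for $\kappa'$ in $\rho(t)$, or $T+t$ if that entry is nil.

If the entry is not nil, the head has stayed on the $\kappa$-side of the edge since step $\alpha(t)$. The new record of $\kappa'$ is then $\rho(\alpha(t))$ with the entry for $\kappa$ set to $t$. If the entry is nil, the head has never been on the other side of the edge, and the same update is applied to a blank record.

Requests are less than $2T\le D^q$. They are pairwise distinct, because when $\alpha(t)<T$, step $t$ is the first to re-enter the cell left at step $\alpha(t)$.

*Names.* For $0\le i\le q$, let $\pi_i(t)$ be the first $i$ of the $q$ digits of $\alpha(t)$, and let
$$j_i(t)=\bigl|\{t'<t:\pi_i(t')=\pi_i(t)\}\bigr|.$$
Since requests are distinct, $j_i(t)<D^{q-i}$. Let $N_i(t)$ be $\pi_i(t)$ followed by the $q-i$ digits of $j_i(t)$. Each map $N_i$ is injective. Moreover, $N_0(t)=t$ and $N_q(t)=\alpha(t)$.

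*One iteration.* To *walk* to a value held in other variables is to overwrite the main part with it one digit at a time, least significant first. To *walk back* is to undo those assignments in reverse order, using saved digits. Calculations on non-address variables use circuits of polynomial size. All inner loops are unrolled.

Iteration $t$ starts with main part $t$ and proceeds as follows.

1. Compute the step of $M$, together with $\rho(t)$ and $\alpha(t)$. Pass a line called $\mathsf{store}$. If the step halts $M$, stop with its answer.
2. For $i=0,\dots,q-1$, starting at $N_i(t)$:
   - (a) Obtain, for every digit $\delta$, the number of $t'<t$ with $\pi_{i+1}(t')=\pi_i(t)\delta$. These $D$ counters are zero if $j_i(t)=0$. Otherwise, recall them from line $\mathsf{post}_i$.
   - (b) Let $\delta$ be digit $i+1$ of $\alpha(t)$. Its counter is $j_{i+1}(t)$. Save this value and increment the counter.
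   - (c) Walk to the name obtained from $N_i(t)$ by replacing $j_i(t)$ with $(j_i(t)+1)\bmod D^{q-i}$. Pass line $\mathsf{post}_i$, and walk back.
   - (d) Put $\delta$ in the spare digit, walk to $N_{i+1}(t)$, and clear the spare digit.
3. The main part is now $\alpha(t)$. If $\alpha(t)<T$, recall $\rho(\alpha(t))$ from line $\mathsf{store}$. Form the record of the newly scanned cell.
4. Undo all address assignments of the steps 2(d), in reverse order. Then walk from $t$ to $t+1$.

The recall in 2(a) finds the counters posted by the previous iteration with prefix $\pi_i(t)$. The recall in step 3 finds the record stored in iteration $\alpha(t)<t$. By induction, the program behaves as described, provided that no site is repeated.

*No site is repeated.* Each line is executed at most once per iteration. It therefore suffices to show that, at each line, the address determines $t$. This is clear whenever the main part is $N_i(t)$.

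During a walk from $j$ to $j+1$, after $s$ low digits have been overwritten, the address shows $\lfloor j/D^s\rfloor$ and $(j+1)\bmod D^s$. These determine $j$. Together with the unchanged prefix, they determine $t$.

During the walk in 2(d), after $s\le q-i-1$ digits have been overwritten, the address shows
$$\pi_{i+1}(t),\qquad\lfloor j_i(t)/D^s\rfloor,\qquad j_{i+1}(t)\bmod D^s .$$
Suppose $t'<t$ agree on the first two items. Every request with prefix $\pi_{i+1}(t)$ also has prefix $\pi_i(t)$, so
$$0<j_{i+1}(t)-j_{i+1}(t')\le j_i(t)-j_i(t')<D^s .$$
Hence they differ on the third item. For larger $s$, the main part is already $N_{i+1}(t)$. Reversed walks visit the same addresses on their own lines, so the same arguments cover them. ∎

### 4.2 From local rules to games

The gap acts as $e$ rotating registers, one along each $y_i$. The game graph cannot inspect these registers, so Eve announces their leading digits. A false announcement leaves her with an error vector outside $C$, which Adam can exploit.

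**Lemma 4.** *Suppose $0\in\Phi$. Let $\mathcal S$ be a local system with address length $\ell=f+eh$, where $f,h\ge0$, and let $p\ge1$ be an integer. There is a game with the following properties.*

1. *Eve wins exactly when $\mathcal S$ does not hold.*
2. *It has at most $D^f(|\mathcal S|+h)^{O(1)}+O(hD^{2kp})$ transitions.*
3. *Its costs have magnitude $O(D^{h+h/p})$, and magnitude at most $1$ if $eh=0$.*
4. *It can be constructed in time polynomial in $|\mathcal S|,\ell,h,p$ per transition.*

*Proof.* Assume first that $e,h\ge1$. Double the vectors $y_i$ of Lemma 1, so that their entries are even. Split an address into $f$ *stored* digits and $e$ blocks of $h$ digits.

The game is played in rounds. At the start of a round, the state contains a predicate $P$, the stored digits, and a phase $\phi\in\{0,\dots,h-1\}$. Initially $P$ is the target and everything else is $0$. The intended invariant is that the gap equals
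$$g=\sum_{i=1}^eX_iy_i,\tag{3}$$
where $X_i<D^h$ is the number written by block $i$ of the current address, rotated left by $\phi$ places. The stored positions and the $e$ positions currently leading the $X_i$ are *visible*.

*A round.* An ordinary round has three transitions. The first two have cost $0$.

1. Eve announces digits $\delta_1,\dots,\delta_e$, claiming that they are the leading digits of the $h$-digit numbers $X_1,\dots,X_e$.
2. Adam passes, challenges, or chooses a rule $(P,b,b',S)$. He may choose the rule only if $\mathrm{pos}(P)$ is visible and its stored or announced digit is $b$. A challenge, or a rule with $S=\emptyset$, starts an endgame.
3. If Adam chose a rule, Eve selects the next predicate from $S$, and the digit at $\mathrm{pos}(P)$ becomes $b'$. If he passed, the predicate and digits stay as they are. Let $\delta_i'$ be the announced digits after any such change. The transition costs $\sum_i(\delta_i'-\delta_iD^h)y_i$ and advances the phase modulo $h$.

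Since $D=d^3$, a round replaces $X_i$ by $DX_i-\delta_iD^h+\delta_i'$. A truthful announcement therefore preserves (3).

*Endgames.* Choose $h'=h+O(1)$ with $D^{h'}\ge1+D^h\sum_i\|y_i\|_\infty$.

- After a challenge, Eve names $h$-digit numbers $A_1,\dots,A_e$ with leading digits $\delta_1,\dots,\delta_e$. Adam then names an integer vector $z\in\Phi$ with $\|z\|_\infty\le D^{h'}$.
- After a rule without premises, all $A_i$ are $0$, and Adam names any integer vector $z$ within the same bound.

The numbers are named in parallel, with at most $p$ digits of each per transition. To name $z$, Adam first chooses its sign vector and then the numbers $|z_j|-1$ for its nonzero entries. Thus $z\in\Phi$ can be enforced at his first choice. Afterwards the play enters a loop of cost $0$.

Each of these transitions fixes one summand of $z-\sum_iA_iy_i$. If it is the $t$-th transition since the start of the round, its cost is $d^t$ times that summand. If $g$ is the gap at the start of the round, the discounted sum of the whole play is then a positive multiple of
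$$g-\sum_iA_iy_i+z.\tag{4}$$

*Size.* Since $t\le3+2\lceil h'/p\rceil$, all costs are $O(D^{h+h/p})$. To avoid parallel transitions, let each state also record the choice that led to it. The ordinary rounds use $D^f(|\mathcal S|+h)^{O(1)}$ transitions.

The endgames are shared between rounds, since they need not remember the predicate, phase or stored digits. They have $O(h)$ stages with $O(D^{kp})$ choices each, and so $O(hD^{2kp})$ transitions. All states and transitions can be listed directly. This proves Items 2–4.

*If $\mathcal S$ does not hold, Eve wins.* She announces truthfully and keeps the current atom non-derivable. This is possible because every rule applicable to a non-derivable atom has a non-derivable premise. In particular, Adam can never choose a rule without premises.

If he never challenges, the gap stays bounded, so $DS=0\in\Phi$. If he challenges, she names $A_i=X_i$, and (4) equals $z\in\Phi$.

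*If $\mathcal S$ holds, Adam wins.* While Eve is truthful, he passes until $\mathrm{pos}(P)$ is visible, which takes fewer than $h$ rounds. He then chooses the last rule of a minimum-height derivation of the current atom. The height decreases, so he eventually chooses a rule without premises. He names $z=\sigma-g$, where $\sigma\in\{-1,0,1\}^k\setminus\Phi$, and wins.

If Eve ever lies, Adam challenges her first lie. Whatever she then names, some $A_i$ differs from $X_i$. So $w=\sum_i(X_i-A_i)y_i$ is nonzero, and $w\notin C$ by Lemma 1. There is therefore a real vector $z\in\Phi$ with $z+w\notin\Phi$.

These two conditions depend only on the position of each $z_j$ relative to $0$ and $-w_j$. Since $w_j$ is even, we may take $z_j$ to be an integer with $|z_j|\le|w_j|+1\le D^{h'}$. Adam names this vector, and (4) lies outside $\Phi$.

If $eh=0$, all digits are stored. Omit the announcements and challenges, and let a rule without premises lead to a zero loop through one transition of cost $\sigma$. The same strategies apply. ∎

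### 4.3 The lower bound

**Theorem 2.** *Fix an integer $d\ge2$ and a goal $\Phi$ with exponent $e$. For every deterministic word-RAM algorithm that solves the satisficing problem for $\Phi$, there is a constant $c$ with the following property. For all integers $m,\mu\ge2$ with $m\ge\log^c(m\mu)$, there is a game with at most $m$ transitions and costs of magnitude at most $\mu$ on which the algorithm takes at least*
$$\frac{m\,\mu^{\,e-c/\log m}}{\log^c(m\mu)}$$
*steps.*

*Proof.* We may assume $0\in\Phi$. Otherwise, complement the goal, exchange the players and negate the algorithm's answer. This is correct by determinacy and preserves $e$.

Consider a tree machine $M$ and integers $f\ge3$, $h\ge0$, $p\ge1$. Supply $M$ with the input $(M,f,h,p)$, and apply Lemmas 3, 2 and 4 with $\ell=f+eh$. Call the resulting game $G(M,f,h,p)$. If this computation of $M$ halts within $D^{\ell-2}$ steps, then Eve wins the game exactly when the computation rejects.

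Let $M^*$ be the following tree machine. On input $(M,f,h,p)$, it constructs $G(M,f,h,p)$ and simulates the algorithm on it. It accepts exactly when the algorithm reports that Eve wins.

Put $G=G(M^*,f,h,p)$. On input $(M^*,f,h,p)$, the machine $M^*$ must take more than $D^{\ell-2}$ steps. Otherwise it would accept exactly when it rejects.

It remains to choose the parameters. From here on, constants may depend on $M^*$, which does not itself depend on these choices. Let $\lambda=\log(m\mu)\ge2$, and set
$$p=\Big\lfloor\frac{\log_Dm}{4k}\Big\rfloor,\qquad h=\max\Big\{0,\Big\lfloor\Big(1-\frac1p\Big)\log_D\mu\Big\rfloor-c_0\Big\},\qquad f=\Big\lfloor\log_D\frac m{\lambda^{c_1}}\Big\rfloor .$$
All three are at most $\lambda$, so the local system has size $\lambda^{O(1)}$, independently of $c_0$ and $c_1$.

If $h>0$, then $h+h/p\le\log_D\mu-c_0$. A large enough integer $c_0$ therefore keeps the costs within $\mu$. If $h=0$, they have magnitude at most $1$.

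A large enough $c_1$ makes the first term in Item 2 of Lemma 4 at most $m/2$. The second term is $O(\lambda\sqrt m)$. When $m\ge\lambda^c$ and $c$ is large enough, this term is also at most $m/2$, and we have $p\ge1$ and $f\ge3$. Thus $G$ has at most $m$ transitions.

Let $t$ be the algorithm's running time on $G$, which includes reading $G$. The word length is $\lambda^{O(1)}$. By Item 4 of Lemma 4 and §2.2, the computation of $M^*$ takes at most $t\lambda^{O(1)}$ steps. Hence
$$t\,\lambda^{O(1)}>D^{f+eh-2}=\Omega\big(m\,\lambda^{-c_1}\mu^{\,e-e/p}\big).$$
Since $1/p=O(1/\log m)$, the theorem follows for a large enough $c$. ∎

When $\mu\le m^{O(1)}$, the factor $\mu^{c/\log m}$ is bounded by a constant. Theorems 1 and 2 then agree up to polylogarithmic factors in both parameters simultaneously. For small games with large costs, they give the following dichotomy.

**Corollary 1.** *Fix an integer $d\ge2$ and a goal $\Phi$ with exponent $e$.*

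1. *If $e\ge1$, no deterministic word RAM solves satisficing for $\Phi$ in time $O(m^a\mu^{e-\varepsilon})$, for any constants $a$ and $\varepsilon>0$.*
2. *With costs and rational thresholds in binary, the problem is in P if $e=0$ and is EXPTIME-complete if $e\ge1$. Hardness holds with thresholds zero.*

*Proof.* For Item 1, apply Theorem 2 with $m=\lceil(2\log\mu)^c\rceil$ and $\mu\to\infty$. It gives a lower bound of $\mu^{e-o(1)}$, while $m^a=\mu^{o(1)}$.

The upper bounds in Item 2 follow from Theorem 1 and the first threshold reduction in §2.1. For hardness, we may again assume $0\in\Phi$, since EXPTIME is closed under complement. Take an exponential-time Turing machine with a given input, and view it as a tree machine. Apply Lemmas 3, 2 and 4 with $f=0$, $p=1$, and a polynomially bounded $h\ge3$ for which $D^{eh-2}$ exceeds its running time. The game is built in polynomial time, and Eve wins exactly when the machine rejects. ∎

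In particular, for every fixed integer discount factor, exact-value games and games with a conjunction of two threshold inequalities are EXPTIME-complete.

## 5 Concluding remarks

This work determines the power of $\mu$ that deterministic algorithms need for each fixed Boolean combination of satisficing requirements, with a fixed integer discount factor and thresholds normalized to zero. Directions in which accumulated costs are totally ordered can be handled by scaling, at polylogarithmic cost. Each remaining direction can hold about $\log\mu$ bits of an address, and this forces a factor of essentially $\mu$.

Two questions remain. The diagonal argument does not apply to randomized algorithms, and excluding polynomial-time randomized algorithms for binary costs would separate EXPTIME from BPP. We have also not shown that the factor $n$, which arises from long threshold representations, is necessary.

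## References

1. A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM*, 1984.
2. S. Bansal, K. Chatterjee, and M. Y. Vardi. On satisficing in quantitative games. *TACAS*, 2021. arXiv:2101.02594.
3. C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. *Logical Methods in Computer Science*, 2013. arXiv:1205.0679.
4. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, and M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
5. U. Boker, T. A. Henzinger, and J. Otop. The target discounted-sum problem. *LICS*, 2015.
6. A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 1981.
7. K. Chatterjee, V. Forejt, and D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. *LPAR*, 2013.
8. T. Colcombet, N. Fijalkow, and F. Horn. Playing safe. *FSTTCS*, 2014.
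9. H. N. Gabow. Scaling algorithms for network problems. *J. Comput. Syst. Sci.*, 1985.
10. D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.
11. D. Heath, V. Kolesnikov, and R. Ostrovsky. Tri-state circuits: A circuit model that captures RAM. *CRYPTO*, 2023.
12. G. Huet. The zipper. *J. Functional Programming*, 1997.
13. P. Hunter and J.-F. Raskin. Quantitative games with interval objectives. *FSTTCS*, 2014. arXiv:1404.4856.
14. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.
15. W. Paul and R. Reischuk. On time versus space II. *J. Comput. Syst. Sci.*, 1981.
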